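# Pivot distances in constrained nonstationary infinite-horizon Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted Markov decision process (MDP) with finite state and action sets, bounded nonstationary costs and $K$ side constraints can be written as a countably infinite linear program. Its extreme points have been characterized, and we ask how many pivots separate two of them. Let $m$ count the decisions on which they differ. We prove that every instance has a constant $C$ such that $m+C$ pivots always suffice. If the target is optimal and the cost may never increase, then $K^{O(\log K)}m$ pivots suffice, uniformly in the data. A factor larger than one is necessary here: in one instance with at most ten states and ten constraints, cost-monotone paths need $\frac{10}{9}m-O(1)$ pivots for arbitrarily large $m$. The best possible factor is polynomial in $K$ if and only if the monotone polynomial Hirsch conjecture holds. The upper bounds require neither nondegeneracy nor Slater's condition.

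## 1 Introduction

Constrained MDPs model sequential decisions in which one expected cost is minimized while others are kept within budgets [1]. When the data change over time and the horizon is infinite, the associated linear program has countably many variables and constraints. Ghate and Smith [10] gave a simplex method for the case without budgets. Lee, Epelman, Romeijn and Smith [14] characterized the extreme points of the constrained program as a step toward such a method. In particular, an extreme point uses at most $K$ actions more than a deterministic policy, where $K$ is the number of budgets. Related results on randomization appear in [8, 9] and, for nonstationary Borel models, in [15].

In this paper we study the graph formed by these extreme points and the edges between them. Without budgets, two deterministic policies that disagree on $m$ decisions are joined by changing one decision at a time. With budgets, a pivot may move several randomization probabilities at once and undo earlier progress. The question is how much this costs. We obtain three answers.

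1. An optimal extreme point at finite $m$ is reached, without ever increasing the cost, in at most $H(2K+1)\,m$ pivots (Theorem 3.2). Here $H(\nu)=\nu^{O(\log \nu)}$ is the largest monotone diameter of a polytope with at most $\nu$ more facets than dimensions.
2. If the cost may increase, $m+C$ pivots suffice between any two extreme points. The constant $C$ depends on the instance but not on the pair (Theorem 4.2).
3. The first bound cannot be made additive, even within a single instance. With at most $2\nu+2$ states and constraints, a factor of $(H(\nu)+\nu+1)/(2\nu+1)$ is necessary (Theorem 5.1).

As a corollary, every extreme point starts a monotone path whose cost converges geometrically to the optimum. These results concern the existence of paths, and we do not give a pivot rule that uses only finitely many data. We also leave open whether $C$ can be bounded in terms of $K$ alone.

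The Hirsch bound for polytopes (facets minus dimension) fails in general [16], and so does its monotone form [17]. It holds for Leontief substitution systems [11], which cover finite unconstrained MDPs, and for a cube cut by one hyperplane [7]. The monotone form holds for $2\times n$ transportation polytopes [3]. For general polyhedra linked by one shared constraint, [4] gives a quadratic bound. For constrained MDPs with arbitrary transitions we know of no earlier bound beyond the general ones [12], which are quasi-polynomial in $m$.

Several ingredients are classical. We use the $d$-step reduction of Klee and Walkup [13], a relaxation in the spirit of generalized upper bounding [6], facial reduction [5], and a construction related to deformed products [2].

## 2 Problem Formulation

There are $S$ states, periods $n\in\mathbb N$, an initial distribution $\beta$, and a discount factor $\alpha\in(0,1)$. A pair $(n,s)$ is a *node*. Each node has a nonempty set of at most $A$ actions, which may depend on the node as in the submodels of [14]. A triple $(n,s,a)$ is a *hyperarc*. A *hyperarc frequency* is a vector $x\ge0$ with

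$$\sum_a x_1(s,a)=\beta(s),\qquad \sum_a x_{n+1}(s,a)=\sum_{s',a}p_n(s|s',a)\,x_n(s',a).\tag{1}$$

Let $X$ be the set of these vectors, which we identify with Markov policies. Given uniformly bounded nonnegative costs $c_n$ and $d_n^k$, put

$$f(x)=\sum_{n,s,a}\alpha^{n-1}c_n(s,a)x_n(s,a),\qquad D^k(x)=\sum_{n,s,a}\alpha^{n-1}d^k_n(s,a)x_n(s,a).$$

The problem is to minimize $f$ over

$$\mathcal P=\{x\in X: D^k(x)\le V_k\text{ for }k=1,\dots,K\}.$$

We assume $\mathcal P\neq\emptyset$ and denote the optimal value by $f^*$.

Two extreme points are *adjacent* if the segment between them is a face (an extreme set) of $\mathcal P$. A *path* is a sequence of successively adjacent extreme points, and each step is a *pivot*. A path is *monotone* if the objective never increases along it.

The *index* $\iota(x)$ is the sum, over the nodes that $x$ reaches with positive probability, of the number of actions used there minus one. We define

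$$m(x,y)=\iota\big((x+y)/2\big).$$

For deterministic policies, this is the number of nodes that both reach and at which they act differently.

**Theorem 2.1 (Theorems 2.1 and 5.1 of [14])** *Some extreme point of $\mathcal P$ is optimal, and every extreme point has index at most $K$.*

**Lemma 2.2** *If $\iota(x)=M<\infty$, then the frequencies supported in $\operatorname{supp}x$ form a polytope of dimension $M$ with at most $2M$ facets, and $x$ lies in its relative interior.*

**Proof:** Choose one hyperarc of $\operatorname{supp}x$ at each reached node. The flows on the other $M$ hyperarcs parametrize the solutions of (1) with this support, by forward recursion. At a node with only one supported hyperarc, nonnegativity follows from nonnegativity in earlier periods. The remaining nodes carry at most $2M$ hyperarcs. Their inequalities define a bounded set and are strict at $x$. □

**Lemma 2.3** *If $m(x,y)<\infty$, then the smallest face of $\mathcal P$ containing $x$ and $y$ is a polytope of dimension at most $m(x,y)$. Each of its faces of dimension $e$ has at most $2e+2K$ facets.*

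**Proof:** The first claim follows from Lemma 2.2 applied to the midpoint. For the second, take $z$ in the relative interior of the face. Let $M=\iota(z)$, and suppose $j$ budgets bind at $z$. The face is the polytope of Lemma 2.2 for $z$, cut by $j$ equations and $K-j$ inequalities. Thus $e\ge M-j$, and there are at most $2M+K-j\le 2e+2K$ facets. □

## 3 A Linear Bound for Monotone Paths

**Definition 3.1** *Let $H(\nu)$ be the least integer with the following property. In every polytope with at most $\nu$ more facets than dimensions, and for every linear objective, each vertex is joined to each minimizing vertex by a monotone path with at most $H(\nu)$ edges.*

We will often *break ties* in favor of a minimizing vertex. This means adding to the objective a small generic linear function that is minimized only at that vertex. A monotone path for the new objective is monotone for the old one.

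Passing to a facet does not increase the excess of facets over dimension. Hence the smallest face containing two vertices in Definition 3.1 has dimension at most $\nu$ and at most $2\nu$ facets [13]. For a generic objective on a $d$-polytope with $n$ facets, Kalai's theorem gives a monotone path to the optimum with at most $2n^{1+\log_2d}$ edges ([12], [18, Theorem 3.10]). Together with the example of the cube, this yields

$$\nu\le H(\nu)\le 2(2\nu)^{1+\log_2\nu}.$$

Todd [17] showed that $H(4)\ge5$. The monotone polynomial Hirsch conjecture asserts that $H$ is polynomially bounded.

**Theorem 3.2** *Let $x,y$ be extreme points of $\mathcal P$ with $m(x,y)<\infty$. Suppose $y$ minimizes a linear objective over the smallest face containing both. Then a monotone path leads from $x$ to $y$ in at most $H(2K+1)\,m(x,y)$ pivots.*

The theorem applies to $f$ whenever $y$ is optimal. With the zero objective, it applies to any pair with finite $m$.

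**Proof:** Let $F$ be the smallest face containing $x$ and $y$, of dimension $e\ge1$. Break ties so that $y$ is the unique minimizer on $F$. By induction on $e$ and Lemma 2.3, it suffices to reach a facet of $F$ through $y$ in $H(2K+1)$ monotone pivots.

At least $e$ facets of $F$ contain $y$, so at most $e+2K$ miss it. By minimality of $F$, the latter include every facet through $x$. Discard the inequalities of the facets through $y$. What remains is a polyhedron in the affine hull of $F$ with $x$ as a vertex. Make it bounded with one more inequality that is strict on $F$, and call the result $F'$.

The polytope $F'$ has dimension $e$ and at most $e+2K+1$ facets. So a monotone path of at most $H(2K+1)$ edges joins $x$ to a minimizer of $F'$. This path must meet the hyperplane of a discarded inequality. Otherwise it would end at a point of $F$ that differs from $y$ and is at least as good.

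Stop the path at the first meeting point. At all earlier points $F$ and $F'$ coincide locally, so the path has followed edges of $F$. The meeting point lies on a facet of $F$ that does not contain the current edge, so it is an endpoint of that edge. It is therefore a vertex of $F$ on a facet through $y$. □

**Remark 3.3** Lemma 2.2 also holds for the occupation measures of a stationary discounted MDP with $S$ states. The forward recursion is replaced by inverting $I-\alpha P$, and the implied nonnegativity follows from the Neumann series. Two extreme points then have $m\le S+2K$. The constrained polytope therefore has monotone diameter at most $(S+2K)H(2K+1)$, whatever the discount factor and the number of actions.

## 4 An Additive Bound for Unrestricted Paths

The plan is to let a few early decisions absorb the effect of all late ones. Since Slater's condition is not assumed, we first discard what no feasible policy uses.

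Let $U$ be the set of hyperarcs used by some point of $\mathcal P$. Let $Z$ consist of the pairs $(x,\sigma)$ in which $x\in X$ is supported in $U$, $\sigma\in\mathbb R^K_+$, and $\sigma_k=0$ whenever budget $k$ binds on all of $\mathcal P$. Put

$$L(x,\sigma)=D(x)+\sigma-V.$$

We identify $\mathcal P$ with $Z\cap L^{-1}(0)$.

A *rule* selects one hyperarc of $U$ at every node that has one. A policy that uses $U$ through period $N$ and then follows a rule stays in $U$. Changing a policy after period $N$ changes $f$ and $D$ by $O(\alpha^N)$.

**Lemma 4.1** *There are $N_0$, $\rho>0$, and finitely many points $z^i\in Z$ with the following property. Let $\hat z^i\in Z$ have the same slack as $z^i$ and the same flows through period $N_0$. Then any $z\in Z$ becomes feasible when mixed with a suitable point of $\operatorname{conv}\{\hat z^i\}$, the latter having weight at most $\|L(z)\|/\rho$.*

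**Proof:** We first show that $0$ is in the relative interior of $L(Z)$. If not, some $\mu$ satisfies $\mu\cdot L\ge0$ on $Z$ without $\mu\cdot L$ vanishing identically. Every feasible point then minimizes $\mu\cdot L$ over $Z$.

If budget $k$ is slack at some feasible point, this forces $\mu_k=0$. Moreover, every feasible policy is optimal for the unconstrained MDP on $U$ with costs $\sum_k\mu_kd^k_n$. So every hyperarc of $U$ attains the minimum in the optimality equations of that MDP, and all policies on $U$ are optimal. Hence $\mu\cdot L\equiv0$, a contradiction.

Let $W$ be the span of $L(Z)$. Choose the $z^i$ so that $\operatorname{conv}\{L(z^i)\}$ contains the ball of radius $2\rho$ about $0$ in $W$. Choose $N_0$ so large that $\|L(\hat z^i)-L(z^i)\|\le\rho$ for all admissible $\hat z^i$. Comparing support functions shows that $\operatorname{conv}\{L(\hat z^i)\}$ contains the ball of radius $\rho$ in $W$.

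If $L(z)\ne0$, take the point of $\operatorname{conv}\{\hat z^i\}$ with image $-\rho L(z)/\|L(z)\|$. Give it weight $\|L(z)\|/(\rho+\|L(z)\|)$. □

**Theorem 4.2** *For every instance there is a constant $C$ such that any two extreme points $x,y$ with $m(x,y)<\infty$ are joined by a path of at most $m(x,y)+C$ pivots.*

The coefficient of $m$ cannot be lowered. With one state, two actions and vacuous budgets, $\mathcal P$ is an infinite-dimensional cube and the distance equals $m$.

**Proof:** Define the *rank* of $(x,\sigma)\in Z$ as $\iota(x)+|\operatorname{supp}\sigma|$. By Lemma 2.2, a finite rank is the dimension of the smallest face of $Z$ containing the point. At an extreme point of $\mathcal P$, the map $L$ is injective on that face, so the rank is at most $K$.

Fix an extreme point $z$ of maximum rank. Enlarge $N_0$ so that $z$ does not randomize after period $N_0$, and let $\varphi$ be a rule that $z$ follows afterwards.

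Let $Y$ be the polyhedron obtained from $Z$ by keeping only the slack and the flows through period $N_0$. For any rule $\psi$, following $\psi$ after period $N_0$ identifies $Y$ with a face of $Z$. On this face $L$ becomes an affine map $L_\psi$. The polytope $Y_\psi=Y\cap L_\psi^{-1}(0)$ is a face of $\mathcal P$, and $z$ is a vertex of $Y_\varphi$. Let $\Phi$ be the smallest face of $Y$ containing $z$.

*Claim. For some $N\ge N_0$ and every rule $\psi$ agreeing with $\varphi$ through period $N$, the polytope $Y_\psi$ has a vertex $z_\psi$ in the relative interior of $\Phi$.*

Choose a linear function minimized over $Y_\varphi$ only at $z$, and let $z_\psi$ be a vertex minimizing it over $Y_\psi$. We have $\|L_\psi-L_\varphi\|=O(\alpha^N)$ on $Y$. By Lemma 4.1, with all $\hat z^i$ following $\psi$ after period $N_0$, the set $Y_\psi$ contains a point within $O(\alpha^N)$ of $z$. The sets $Y_\psi$ are uniformly bounded, and their limit points as $N\to\infty$ lie in $Y_\varphi$. Therefore $z_\psi\to z$, uniformly in $\psi$.

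For large $N$, then, every coordinate of $Y$ that is positive at $z$ is positive at $z_\psi$. So the smallest face of $Y$ containing $z_\psi$ contains $\Phi$. It cannot be larger, because $z_\psi$ is an extreme point of $\mathcal P$ and $z$ has maximum rank. This proves the claim.

Fix this $N$. Suppose two such rules $\psi,\psi'$ differ at one node. The midpoint of $z_\psi$ and $z_{\psi'}$ has rank at most $\dim\Phi+1$. Its smallest face in $Z$ contains the face of $z_\psi$, which has dimension $\dim\Phi$ and on which $L$ is injective. The feasible points of the larger face thus form a set of dimension at most one. So $z_\psi$ and $z_{\psi'}$ are equal or adjacent.

Given $x$ and $y$, define rules $\psi_x,\psi_y$ that agree with $\varphi$ through period $N$. At a later node reached by both $x$ and $y$ with no action in common, let each rule take an action of its own policy. At any other later node, give both rules the same action, chosen so that it is used by each of $x,y$ that reaches the node.

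The two rules differ at no more than $m(x,y)$ nodes. Changing these one at a time joins $z_{\psi_x}$ to $z_{\psi_y}$ in at most $m(x,y)$ pivots.

Finally, Theorem 2.1 gives $m(x,z_{\psi_x})\le NS(A-1)+K$, and likewise for $y$. By Theorem 3.2 with the zero objective, we may take

$$C=2\big(NS(A-1)+K\big)H(2K+1).\qquad\square$$

The same lemma shows that monotone pivoting can approach the optimum even when no optimal point is at finite distance.

**Corollary 4.3** *Every extreme point starts a monotone path $x^0,x^1,\dots$ with*

$$f(x^\tau)-f^*\le C'\alpha^{\tau/(6SH(2K+1))},$$

*where $C'$ depends on the instance and the starting point. If the path is finite, it ends at an optimum.*

**Proof:** Take $N_0\ge2K$ as in Lemma 4.1, so large that $x^0$ follows a rule $\varphi$ after period $N_0$. Put $N_i=2^iN_0$. Let $y^i$ be an optimal vertex of the face of $\mathcal P$ on which $\varphi$ is followed after period $N_i$.

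Switch an optimal policy to $\varphi$ after period $N_i$ and apply Lemma 4.1. This gives $f(y^i)-f^*=O(\alpha^{N_i})$.

The faces are nested. With $y^{-1}=x^0$, Theorem 2.1 gives $m(y^{i-1},y^i)\le SN_i+2K$. By Theorem 3.2, we reach $y^i$ monotonically within $3SN_iH(2K+1)$ pivots in total. The bound follows because $N_{i+1}=2N_i$. □

## 5 A Lower Bound for Monotone Paths

We now show that the factor in Theorem 3.2 reflects a real obstruction, which persists as $m\to\infty$ with $K$ fixed.

**Theorem 5.1** *For every $\nu\ge1$ and $\alpha\in(0,1)$ there is an instance with at most $2\nu+2$ states, at most $2\nu+2$ budgets, and at most two actions per node, with the following properties. It satisfies Slater's condition and has a unique optimal solution $y$. It has extreme points $x^2,x^3,\dots$ with $m(x^r,y)$ finite and tending to infinity, such that every monotone path from $x^r$ to $y$ has at least*

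$$\frac{H(\nu)+\nu+1}{2\nu+1}\;m(x^r,y)-\big(H(\nu)+2\nu+2\big)$$

*pivots.*

Together with Theorem 3.2, this shows that the best factor is polynomial in $K$ exactly when $H$ is polynomially bounded.

We will place many copies of a hard polytope in an MDP, all sharing the same budgets. The transitions will force a monotone path to cross the copies one after another. Throughout, $h=H(\nu)$.

### 5.1 Representing a polytope by two periods

**Lemma 5.2** *There is a simple polytope $Q$ of dimension $q\le\nu$ with $2q$ facets, together with vertices $u^0,u^*$ on no common facet and an affine function $c$, such that the following hold. The function $c$ takes distinct values at the vertices and is minimized at $u^*$. Every monotone path from $u^0$ to $u^*$ has at least $h$ edges.*

**Proof:** We follow the reduction in [13]. Start from an example attaining $H(\nu)$ and break ties. Apply the operations below, none of which increases the excess of facets over dimension.

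First, relax the facet inequalities slightly and generically to make the polytope simple. Choose a vertex near $u^0$ and the minimizer, which is near $u^*$. Monotone paths of the new polytope project to monotone walks in the old one.

Next, while the two vertices share a facet, pass to that facet.

Then, while some facet contains neither vertex, write its slack as $p'+p''$ with $p',p''\ge0$. Lift $u^0$ with $p''=0$ and $u^*$ with $p'=0$. This wedge is simple, and its edges project to edges or vertices.

The shortest monotone path never becomes shorter. At the end each facet contains exactly one of the two vertices, so there are $2q$ facets and $q\le\nu$. Break ties once more. □

Put $\ell=2q+1$. For positive numbers $a_j,b_j$, let $\mathcal V$ be the space of vectors $v=(t,w)$, with $t$ and $w$ indexed by $0,\dots,2q$, such that

$$t_j+w_j=a_jw_0+b_jt_0\qquad(j=1,\dots,2q).\tag{2}$$

Write $z(v)=t_0+w_0$. We regard $t_j$ and $w_j$ as the flows on the two actions of node $j$, and $z$ as the flow entering node $0$. The optimal policy will use only the $t$-actions.

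**Lemma 5.3** *There are positive $a_j,b_j$, a linear map $G:\mathcal V\to\mathbb R^{q+1}$, and a combination $g$ of the $w_j$ with all coefficients positive, such that*

$$\{v\in\mathcal V:\ v\ge0,\ z(v)=1,\ Gv=0\}$$

*is a combinatorial copy of $Q$ with these properties.*

*(i) We have $t=0<w$ at $u^0$, and $w=0<t$ at $u^*$.*

*(ii) The facets through $u^0$ are $t_j=0$ for $1\le j\le q$. The facets through $u^*$ are $w_j=0$ for $j>q$. Every other $t$-coordinate vanishes only at $u^0$, and every other $w$-coordinate only at $u^*$.*

*(iii) The function $g$ orders the vertices as $c$ does.*

*(iv) The map $G$ takes $\{z=0\}$ onto $\mathbb R^{q+1}$.*

**Proof:** Let $p_1,\dots,p_q$ be the facet slacks vanishing at $u^0$, and $p_{q+1},\dots,p_{2q}$ those vanishing at $u^*$. Normalize so that $c(u^*)=0$ and $\sum_{j\le q}p_j(u^*)=1$. Then $c$ is a positive combination of the $p_j$ with $j>q$.

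Apply the projective map that divides all slacks by $1+\lambda c$. It replaces $c$ by $c/(1+\lambda c)$, which preserves the order of the vertices. For large $\lambda$, the new function $t_0=\sum_{j\le q}p_j$ equals $0$ at $u^0$, equals $1$ at $u^*$, and lies strictly between elsewhere. Put $w_0=1-t_0$.

For $1\le j\le q$, set $t_j=p_j$ and $b_j=p_j(u^*)$, take $a_j$ large, and define $w_j$ by (2). For $j>q$, set $w_j=p_j$ and $a_j=p_j(u^0)$, take $b_j$ large, and define $t_j$ by (2). This gives (i) and (ii).

The space $\mathcal V$ has dimension $2q+2$, and the image of $Q$ spans a subspace of dimension $q+1$. Let $G$ be a surjection with that kernel. Since $z$ is nonzero on the kernel, (iv) holds. To obtain $g$, add to $c$ a small positive multiple of the remaining $w$-coordinates. □

A vector of $\mathcal V$ with $z=0$ is determined by $t$ alone, and also by $w$ alone. Subtracting $z(v)u^0$ or $z(v)u^*$ from $v\in\mathcal V$ therefore gives

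$$\|Gv\|\le C_0\min(\|t\|,\|w\|),\qquad g(v)\ge z(v)g(u^0)-C_0\|t\|,\tag{3}$$

for a constant $C_0$.

### 5.2 Chains

Fix $r\ge2$ and $\Lambda>1$. A *flow* is a nonnegative vector $v=(v^1,\dots,v^r)\in\mathcal V^r$ with

$$z(v^r)=1,\qquad z(v^i)=z(v^{i+1})+\Lambda\sum_jt_j^{i+1}\quad(i<r).\tag{4}$$

Write (2) and (4) as $Ev=e$, with one equation for each of the $\ell r$ nodes. Put

$$\bar Gv=\sum_iGv^i,\qquad \gamma(v)=\sum_i\Lambda^{-i}g(v^i).$$

Let $\Gamma$ be the polytope of flows with $\bar Gv=0$.

Let $F_i$ be the face of $\Gamma$ on which $w^j=0$ for $j<i$ and $t^j=0$ for $j>i$. It is a copy of $Q$, with coordinate $v^i$. Its *initial* vertex has $v^i=u^0$ and its *terminal* vertex has $v^i=u^*$. The terminal vertex of $F_i$ is the initial vertex of $F_{i+1}$.

By (4), advancing a copy $j>i$ magnifies the remaining cost of copy $i$. The next lemma turns this into an ordering of the copies.

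**Lemma 5.4** *For large $\Lambda$, the following holds. If $v$ is a nonterminal vertex of $F_i$, then every edge of $\Gamma$ from $v$ along which $\gamma$ does not increase lies in $F_i$.*

**Proof:** Let $\Delta$ be the direction of an edge at $v$ that leaves $F_i$. Let $\omega$ be the sum of its $w$-coordinates in the copies $j<i$. Let $\theta$ be the sum of its $t$-coordinates in the copies $j>i$. All these coordinates are nonnegative, and $\omega+\theta>0$.

By (4), $z(\Delta^i)=\Lambda\theta$ and $z(\Delta^j)\ge0$ for $j>i$. Put $\xi=\Delta^i-\Lambda\theta v^i$. Then $z(\xi)=0$, and $G\xi=-\sum_{j\ne i}G\Delta^j$ has norm $O(\omega+\theta)$ by (3). Here and below, implied constants depend only on the data of Lemma 5.3.

We claim that $G$ is injective on the vectors of $\mathcal V$ that have $z=0$ and are supported within the support of the edge in copy $i$. Suppose a nonzero such vector were in the kernel. Extend it by zero on the copies $j>i$, and by the multiples of $u^*$ that (4) requires on the copies $j<i$. The result is a two-sided feasible direction at the midpoint of the edge, with $\omega=\theta=0$. It is not parallel to $\Delta$, a contradiction.

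There are finitely many supports, so $\|\xi\|=O(\omega+\theta)$. Let $g_0>0$ be a lower bound for the coefficients of $g$ and for its values at the vertices of $Q$ other than $u^*$. Using (3) for the copies $j>i$, we obtain

$$\Lambda^i\gamma(\Delta)\ \ge\ \Lambda g_0\,\omega+\Lambda g_0\,\theta-O(\omega+\theta).$$

The right side is positive for large $\Lambda$. □

Fix such a $\Lambda$. The polytope $\Gamma$ is degenerate, so one pivot can remove several $w$-actions at once. We now perturb it to prevent this, in a way that also tolerates small disturbances of the budgets.

Let $\Omega$ be the matrix obtained by stacking $E$ and $\bar G$. By Lemma 5.3(iv), it has full row rank $R=\ell r+q+1$. For $\delta\in\mathbb R^{q+1}$, put $G'v=\bar Gv-\gamma(v)\delta$, and let $\Omega'$ be obtained by stacking $E$ and $G'$. The *nullity* of a set of variables is the dimension of the kernel of the corresponding columns of $\Omega'$.

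**Lemma 5.5** *There are $\delta$, $\varepsilon>0$, and a flow $v_0$ with the following properties. All $w$-coordinates of $v_0$ are positive, $G'v_0=0$, and $\operatorname{supp}v_0$ has nullity zero. Moreover, suppose flows $v_1,\dots,v_T$ satisfy $\gamma(v_T)=0$ and, for each $\tau\geq 1$,*

*(a) $\|G'v_\tau\|_\infty\le\varepsilon$;*

*(b) $\operatorname{supp}v_\tau$ has nullity zero;*

*(c) $\operatorname{supp}v_{\tau-1}\cup\operatorname{supp}v_\tau$ has nullity at most one, and $\gamma(v_\tau)\le\gamma(v_{\tau-1})$ if the nullity is one.*

*Then $T\ge(r-1)(h+q+1)-(q+1)$.*

**Proof:** *Choice of the perturbation.* Every node has inflow bounded away from zero. So there is $\gamma_0>0$ such that all $t$-coordinates of a flow are positive whenever $\gamma<\gamma_0$. Let $\gamma_1$ be the maximum of $\gamma$ over all flows.

Consider a set $J$ of variables that includes one from every node and has rank less than $R$ in $\Omega$. The matrix $E_J$ has full row rank, by triangularity. Hence $\{\eta:(e,\eta)\in\operatorname{span}\Omega_J\}$ is a proper affine subspace of $\mathbb R^{q+1}$. Choose the direction of $\delta$ outside those of these subspaces that contain $0$.

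Recall that $\bar Gv=\gamma(v)\delta+G'v$. Taking $\delta$ small, and then $\varepsilon$ small, ensures the following.

1. Every basis of $\Omega$ is a basis of $\Omega'$.
2. The support of a flow satisfying (a) and $\gamma\in[\gamma_0,\gamma_1]$ has rank $R$ in $\Omega$.
3. If a flow $v$ satisfying (a) is supported on a basis $B$ of $\Omega$, then the basic solution $\bar v_B$ of $\Omega\bar v=(e,0)$ is nonnegative. Also, $|\gamma(v)-\gamma(\bar v_B)|$ is less than half the smallest positive difference between values of $\gamma$ at vertices of $\Gamma$.

*The starting point.* Let $\bar x$ be the initial vertex of $F_1$ and $\bar y$ the terminal vertex of $F_r$. The $t$-coordinates parametrize the solutions of $Ev=e$, with origin $\bar x$. In these coordinates $\bar G$ is linear and onto, and it vanishes at the strictly positive vector representing $\bar y$. So it maps the nonnegative orthant onto $\mathbb R^{q+1}$.

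By Carathéodory's theorem there is a direction $u=O(\|\delta\|)$ with $Eu=0$ and $\bar Gu=\delta$, whose $t$-part is nonnegative and has at most $q+1$ nonzeros. For small $\delta$, the vector

$$v_0=\bar x+\frac{\gamma(\bar x)}{1-\gamma(u)}\,u$$

is a flow with all $w$-coordinates positive and $G'v_0=0$. Its support has at most $R$ elements and omits a $t$-coordinate. By properties 1 and 2, this support is a basis $B_0$ of both matrices, and $\bar v_{B_0}=\bar x$.

*Tracking the sequence.* Suppose $B=\operatorname{supp}v_{\tau-1}$ is a basis of $\Omega$ and $\bar v_B$ is a nonterminal vertex of $F_i$ with $i<r$. By (c), the set $J=B\cup\operatorname{supp}v_\tau$ has at most $R+1$ elements. So the points of $\Gamma$ supported in $J$ form a vertex or an edge.

If $\gamma(v_\tau)<\gamma_0$, then $\bar y$ is supported in $J$. This gives a decreasing edge from $\bar v_B$ to $\bar y\notin F_i$, contrary to Lemma 5.4. Hence property 2 and (b) show that $B'=\operatorname{supp}v_\tau$ is a basis of $\Omega$.

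If $B'\ne B$, exactly one variable enters and one leaves. Then (c) and property 3 give $\gamma(\bar v_{B'})\le\gamma(\bar v_B)$. By Lemma 5.4, either $\bar v_{B'}=\bar v_B$ or the two points span a decreasing edge of $F_i$.

Since $\gamma(v_T)=0$, the points $\bar v_B$ must cross $F_1,\dots,F_{r-1}$ in order, along monotone paths of $Q$. We stop when they reach the terminal vertex of $F_{r-1}$.

*Counting.* Let $n(B)$ be the number of $w$-variables in $B$. Define the *waste* of a basis change as $1+n(B')-n(B)$, which is nonnegative. Initially $n(B)=\ell r$. The vertex at which we stop has $\ell r$ positive coordinates, of which $\ell$ are $w$-coordinates. So at that time $n(B)\le\ell+q+1$.

Consider a change with $\bar v_{B'}\ne\bar v_B$. The difference of these two points is a nonzero kernel vector, so it is supported on neither basis. Thus the entering variable rises from zero along the edge, and the leaving variable falls to zero.

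A decreasing edge never leaves $u^*$, and a decreasing path from $u^0$ never returns to $u^0$. So by Lemma 5.3(ii), the entering variable has the same type ($t$ or $w$) as the facet of $Q$ being left. Likewise, the leaving variable has the type of the facet being entered.

The waste of the change is therefore one plus the change in the number of positive coordinates among $w^i_{q+1},\dots,w^i_{2q}$ along the edge. That number goes from $q$ to $0$ across $F_i$. So the total waste in $F_i$ is at least $h-q$. Summing,

$$T\ \ge\ (r-1)(h-q)+\ell r-(\ell+q+1)=(r-1)(h+q+1)-(q+1).\qquad\square$$

### 5.3 Assembling the instance

**Proof of Theorem 5.1:** *Realizing a chain.* Use states $1,\dots,2q$, a *carry* state and an *idle* state. The last two have one action each. A chain occupies a block of $2r$ periods that starts with all probability in state 1. The copies appear in the order $r,r-1,\dots,1$, with two periods each. Fix a small $\lambda>0$.

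In the first period of a copy, state 1 is node $0$. Its $w$-action leads to state $j$ with probability $\lambda a_j$, and to the carry state with probability $\lambda$. For its $t$-action these probabilities are $\lambda b_j$ and $\lambda(1+\Lambda)$.

In the second period, state $j$ is node $j$. Its $t$-action leads to state 1 with probability $\lambda\Lambda$, and the carry state leads to state 1 with probability $\lambda$.

All remaining probability goes to the idle state. The one exception is the last period of the block, in which every action leads to state 1. The frequencies at decision nodes in the $n$th period of the block are then $\lambda^{n-1}$ times the variables of a flow, and this correspondence is an affine bijection.

*The instance.* Period 1 has a default action and an *emergency* action, both leading to state 1. Let $\zeta$ be the flow on the emergency action. Then place one block for each $r=2,3,\dots$. The set $X$ is the product of an interval and the flow polytopes of the blocks.

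Let $v[r]$ be the flow in block $r$, and let $G'_r,\gamma_r,\varepsilon_r$ be the corresponding data from Lemma 5.5. The problem is

$$\min\ \zeta+\sum_r\chi_r\gamma_r(v[r])\qquad\text{s.t.}\qquad \pm\sum_r\kappa_rG'_r\,v[r]\le\zeta\mathbf 1.\tag{5}$$

It has $2q+2$ budgets.

Choose positive scales in the order $\kappa_2,\chi_2,\kappa_3,\chi_3,\dots$, each sufficiently small, so that the following hold.

- After undoing the discounting and the powers of $\lambda$, all one-period coefficients have absolute value at most 1.
- The blocks after $r$ contribute at most $\kappa_r\varepsilon_r/2$ to each row of (5).
- Whenever the objective is at most $\chi_r\max\gamma_r$, the emergency flow and the blocks before $r$ together contribute at most $\kappa_r\varepsilon_r/2$ to each row.

The last condition can be met because (3) bounds $\|G'_{r'}v[r']\|$ by a constant multiple of $\gamma_{r'}(v[r'])$. Adding 1 to every $d^k_n$ and $1/(1-\alpha)$ to every budget makes the costs nonnegative.

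The policy $y$ that takes the default action and all $t$-actions is the only policy of cost zero, and it is feasible. Changing its first action to the emergency action makes every constraint strict, so Slater's condition holds.

Let $x^r$ agree with $y$ except in block $r$, where it equals the flow $v_0$ of Lemma 5.5. It is feasible. It is extreme because $\zeta=0$ turns the budgets into equations and $\operatorname{supp}v_0$ has nullity zero. Also $m(x^r,y)=\ell r$.

*Monotone paths.* Take a monotone path from $x^r$ to $y$ and restrict it to block $r$. The choice of scales gives (a) of Lemma 5.5.

A kernel vector of $\Omega'$ supported within the support of a feasible point, extended by zero to the other blocks, is a two-sided feasible direction at that point. No such direction exists at an extreme point, which gives (b). At the midpoint of an edge, any such direction is parallel to the edge. So the nullity there is at most one. If it is one, then only block $r$ changes along the edge, and $\gamma_r$ does not increase. This gives (c).

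By Lemma 5.5, the number of pivots is at least

$$(r-1)(h+q+1)-(q+1)=\frac{h+q+1}{2q+1}\,m(x^r,y)-(h+2q+2).$$

The fraction is decreasing in $q$, and $q\le\nu$. The theorem follows. □

**Example 1** Take $\nu=4$, for which Todd's polytope gives $H(4)\ge5$. Theorem 5.1 yields a single instance with at most ten states and ten budgets. By Theorem 4.2, its extreme points $x^r$ are within $m(x^r,y)+O(1)$ pivots of the optimum. Yet every path from $x^r$ to the optimum that never increases the cost takes at least $\frac{10}{9}m(x^r,y)-O(1)$ pivots.
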